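# The Size of Homogeneous and Self-Dual Models That Tell Unbounded from Infeasible Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a linear programming (LP) problem with $n$ variables and $m$ equations, the homogeneous and self-dual model used by Xu, Hung and Ye has $n+1$ complementary pairs. When there is no optimal solution, it may leave open whether the problem is infeasible or unbounded. We study all homogeneous and self-dual linear systems whose coefficients are real analytic in the LP data, with any number of free variables. We first show that $n+1$ pairs are necessary if the complementary partition is to reveal whether an optimal solution exists. Next, suppose that optimal solutions are recovered by a linear map that is nonnegative on the solution cone, from model solutions of subquadratic size. For $2\le m\le n-1$, telling unbounded from infeasible then takes at least $2n-3$ pairs. Later linear sign tests, and the pairs of any further models solved, are included in this count. A model with $2n+2$ pairs suffices. Neither analyticity nor the growth condition can be dropped.

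**Key words:** Linear programming, homogeneous and self-dual model, infeasibility detection, Big-M, lower bound.

## 1 Introduction

We study the primal and dual pair

$$\begin{array}{llll}
(LP)&\text{minimize } c^Tx&\text{subject to}&Ax=b,\ x\ge0,\\
(LD)&\text{maximize } b^Ty&\text{subject to}&z=c-A^Ty\ge0,
\end{array}$$

with $A\in R^{m\times n}$. Throughout, $e$ is the all-ones vector and $e_i$ is the $i$th unit vector.

Ye, Todd and Mizuno [15] solved this pair through one self-dual program, with no Big-M constant. Xu, Hung and Ye [12] removed its normalizing constraint and worked directly with the Goldman–Tucker system

$$(HLF)\qquad Ax=b\tau,\quad z=c\tau-A^Ty\ge0,\quad \kappa=b^Ty-c^Tx\ge0,\quad x\ge0,\quad\tau\ge0 .$$

It has $n+1$ complementary pairs, namely $(x_j,z_j)$ and $(\tau,\kappa)$. Related embeddings are now used for first-order methods and conic problems as well [3][6][8].

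A strictly complementary solution with $\tau=0$ proves that at least one of (LP) and (LD) is infeasible. It is known that such a solution need not settle the status of both [14][15]. For instance, take

$$A=\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix},\qquad b=(2,\pm1)^T,\qquad c=(0,0,-1)^T.$$

Then (LP) is unbounded for the upper sign and infeasible for the lower one. In both cases $x=(0,0,4)^T$, $y=-e$, $\tau=0$ is strictly complementary, with $b^Ty<0$ and $c^Tx<0$.

There are two classical remedies. One can solve a second problem with zero objective, which doubles the number of pairs. Or one can add a Big-M constraint, which gives up a main attraction of the homogeneous approach. We ask whether a better model could avoid both. For models with real analytic coefficients, defined in Section 2, we prove the following.

- If the complementary partition shows whether (LP) has an optimal solution, then there are at least $n+1$ pairs. In this sense the simplification in [12] cannot be carried further (Theorem 4).
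- Let $2\le m\le n-1$, and let the model have a nonnegative read-out of subquadratic growth. Then telling unbounded from infeasible costs at least $2n-3$. The cost counts the pairs of the model, later linear sign tests, and the pairs of later models (Theorem 8).
- The bound is within five of optimal for each such $m$ and $n$. Without the growth condition, or with merely continuous coefficients, $n+2$ pairs suffice (Section 5).

I know of no published lower bound of this kind for self-dual embeddings. Extension complexity [13] concerns one fixed polyhedron, whereas the status of one fixed LP problem costs nothing to encode. Our argument therefore has to use the dependence of the model on the data.

The closest methods come from other areas. Rabin [9] (see also [7]) showed that certifying the positivity of $k$ independent linear forms takes $k$ analytic sign conditions. Bröcker's theory of fans [1] gives similar bounds by comparing leading monomials across orthants. We combine that comparison with a parity argument of the kind used for decision trees by Rivest and Vuillemin [10], and with lexicographic perturbation [4].

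The new ingredients are a parity lemma for polyhedra with arbitrarily many variables and equations, and a family of LP problems to which it applies. On that family, the pairs that hold the dual slacks cannot also be used to decide primal feasibility.

## 2 Homogeneous and self-dual models

Let $\mathcal D$ be the open set of data $D=(A,b,c)$ in which $A$ has rank $m$. We ask a model to work only on $\mathcal D$, which makes the lower bounds stronger.

A *model* consists of a skew-symmetric matrix $M=M(D)$, with entries real analytic on $\mathcal D$, and a fixed subset $I$ of its indices. Its *solutions* at $D$ are the vectors $w$ satisfying

$$(Mw)_i=0\quad(i\notin I),\qquad\qquad w_i\ge0,\ \ (Mw)_i\ge0\quad(i\in I).\tag{1}$$

Its *size* is $K=|I|$. Free variables are not counted. The entries may be polynomials of any degree, or may involve least-squares quantities such as $(AA^T)^{-1}b$.

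Thus (HLF) is a model of size $n+1$. Homogenizing the right-hand side of the program in [15] gives a model of size $n+2$. Any auxiliary LP problem with analytic data and $k$ inequalities gives a model of size $k+1$ through its own Goldman–Tucker system.

We use the following classical facts [5][11]. The version with free variables follows by splitting them.

**Theorem 1.** *Fix a model and $D\in\mathcal D$.*

i. *The solutions form a closed convex cone, and each satisfies $w_i(Mw)_i=0$ for all $i$.*

ii. *Some solution is strictly complementary, that is, $w_i+(Mw)_i>0$ for all $i\in I$.*

iii. *The set $P=\{i\in I:w_i>0\}$ is the same for all strictly complementary solutions.*

We call this set the *partition* at $D$. For an arbitrary $P\subseteq I$, define

$$U_P=\left\{w:\ \begin{array}{ll}(Mw)_i=0&(i\notin I),\\ (Mw)_i=0,\ w_i>0&(i\in P),\\ w_i=0,\ (Mw)_i>0&(i\in I\setminus P)\end{array}\right\}.\tag{2}$$

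This set is described by equations and $K$ strict inequalities. It is nonempty exactly when $P$ is the partition. In that case it consists of the strictly complementary solutions, and its closure is the whole solution cone.

**Recovering optimal solutions**

A *read-out* is a matrix $R(D)$, analytic on $\mathcal D$, such that

$$R(D)w=(x(w),z(w),\tau(w))\in R^{2n+1}$$

is nonnegative for every solution $w$. Nonnegativity is automatic if $x$, $z$ and $\tau$ are among the sign-constrained variables and slacks of the model. A solution $w$ *represents* an optimal pair $(x^*,z^*)$ if $R(D)w=(x^*,z^*,1)$.

The read-out has *subquadratic growth* if for every compact subset of $\mathcal D$ there are constants $H$ and $p<2$ with the following property. Whenever an instance in that subset has a unique optimal pair, some solution $w$ represents it and satisfies

$$\|w\|\le H\,(1+\|x^*\|+\|z^*\|)^p.\tag{3}$$

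For (HLF) this holds with $p=1$, because $y^*=(AA^T)^{-1}A(c-z^*)$. Section 5 shows that a Big-M constant can be computed inside the free variables of a model. The purpose of (3) is to exclude this.

**Reaching a verdict**

A *verdict rule* for a model is a finite decision tree. Its input is $D$ together with a strictly complementary solution $w$. The root branches on the partition. Every other internal node does one of two things:

1. It branches three ways on the sign of $g(D)^Tw+g_0(D)$, where $g$ and $g_0$ are analytic on $\mathcal D$. This costs 1.
2. It branches on the partition of another model at $D$. This costs the size of that model.

Each leaf is labeled "infeasible" or "unbounded". Whenever (LP) is infeasible or unbounded, every strictly complementary $w$ must reach a leaf with the correct label. Nothing is required when (LP) has an optimal solution.

The *cost* $q$ of the rule is the largest total cost on a path from the root to a leaf. The usual tests of $b^Ty$ and $c^Tx$ are nodes of the first kind. Solving again with $c=0$ is a node of the second kind.

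## 3 Counting sign patterns modulo two

We let the data depend on a parameter $\xi\in R^f$ and approach $\xi=0$ from each orthant. Fix positive numbers $\omega_1,\dots,\omega_f$ that are linearly independent over the rationals. For $\sigma\in\{0,1\}^f$, consider the curve

$$\xi_i=(-1)^{\sigma_i}\delta^{\omega_i}\quad(i=1,\dots,f),\qquad\delta\downarrow0.\tag{4}$$

Suppose that a statement about $\xi$ has, on each of these curves, a constant truth value for all small $\delta$. Its *indicator* is then a function from $\{0,1\}^f$ to $\{0,1\}$. Its *degree* is the degree of the multilinear polynomial over $GF(2)$ that represents the indicator.

A monomial of degree less than $f$ omits a variable, so it equals 1 at an even number of points. Hence

$$\text{a statement that holds for an odd number of }\sigma\text{ has degree }f.\tag{5}$$

Let $g$ be analytic near $0$ and not identically zero. Among the monomials $g_\alpha\xi^\alpha$ of its Taylor series with $g_\alpha\ne0$, exactly one minimizes $\omega^T\alpha$. On every curve (4) we have $g=g_\alpha\xi^\alpha(1+o(1))$. So for small $\delta$ the function $g$ is nonzero, with sign

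$$\operatorname{sign}(g_\alpha)\,(-1)^{\alpha^T\sigma}.$$

The statement $g>0$ therefore has degree at most 1. The same holds for every nonzero element of the field $\mathbb F$ of quotients of such functions. In particular, Gaussian elimination over $\mathbb F$ remains valid on every curve (4) for all small $\delta$.

Each of the next two lemmas includes the assertion that the truth value is eventually constant.

**Lemma 2.** *Consider a linear system with coefficients in $\mathbb F$, having $k$ weak inequalities and any number of variables and equations. The statement that it is solvable has degree at most $k$.*

**Proof.** If the equations are inconsistent over $\mathbb F$, the indicator is zero. Otherwise, eliminate the variables in favor of the $k$ slacks. The system becomes $Bu=g$, $u\ge0$, where $B$ has full row rank. Consider the program

$$\text{minimize }\sum_{j=1}^k\epsilon^ju_j\quad\text{subject to}\quad Bu=g+B(\epsilon,\epsilon^2,\dots,\epsilon^k)^T,\quad u\ge0.\tag{6}$$

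For any basis, the basic variables and the nonbasic reduced costs are $k$ polynomials in $\epsilon$ with coefficients in $\mathbb F$. None is zero, because in the one belonging to index $j$ the coefficient of $\epsilon^j$ is 1.

Fix a small $\delta$, and then take $\epsilon>0$ small enough. Program (6) is primal and dual nondegenerate, and its objective is bounded below. It is feasible if the original system is. If the original system is infeasible, then a Farkas certificate for it is also one for (6). So (6) has exactly one primal and dual feasible basis if the original system is solvable, and none otherwise.

A given basis is primal and dual feasible exactly when the lowest nonzero coefficients of its $k$ polynomials are positive. These coefficients are elements of $\mathbb F$ and do not depend on $\sigma$. The indicator of solvability is thus a sum, over bases, of products of $k$ functions of degree at most 1. □

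The next lemma imposes two conditions on the same $k$ inequalities. Its point is that the degree remains at most $k$, where multiplying two indicators would give $2k$.

**Lemma 3.** *Let $L$ and $\Phi$ be solution sets of linear equations, and let $u_1,\dots,u_k$ be affine functions, all with coefficients in $\mathbb F$. Put*

$$U=\{w\in L:u_1(w)>0,\dots,u_k(w)>0\}.$$

*The statement that $U$ is nonempty and its closure meets $\Phi$ has degree at most $k$.*

**Proof.** We may assume that $L$ is nonempty. We use induction on $k$. Let

$$Q=\{w\in L:u_j(w)\ge0\text{ for all }j\},$$

and let $\phi$ indicate that $Q$ meets $\Phi$. By Lemma 2, $\phi$ has degree at most $k$. This settles the case $k=0$.

For $Z\subseteq\{1,\dots,k\}$, let $V_Z$ be the set of $w\in L$ with $u_j(w)=0$ for $j\in Z$ and $u_j(w)>0$ for $j\notin Z$. Define two indicators:

- $h_Z$ indicates that $V_Z$ is nonempty and its closure meets $\Phi$;
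- $d_Z$ indicates that $\sum_{j\in Z}\pi_ju_j$ vanishes identically on $L$ for some multipliers $\pi_j\ge1$.

We have $d_\emptyset=1$. After $L$ is parametrized over $\mathbb F$, the second condition is a linear system in $\pi$ with $|Z|$ inequalities. So $d_Z$ has degree at most $|Z|$. We claim that, at each parameter value,

$$\phi=\sum_Zd_Zh_Z.\tag{7}$$

Suppose $d_Zh_Z=1$. Then $Q$ meets $\Phi$. Also, $Z$ is exactly the set of indices $j$ for which $u_j$ vanishes on all of $Q$. Hence at most one term of the sum is nonzero, and none is if $\phi=0$.

Conversely, suppose $\phi=1$, and let $Z$ be that set of indices. Then $V_Z$ is the relative interior of $Q$, so $h_Z=1$. For $j\in Z$, the maximum of $u_j$ on $Q$ is zero. By LP duality, $u_j+\sum_l\pi_lu_l$ vanishes on $L$ for some $\pi\ge0$. Evaluating at a point of $V_Z$ shows that $\pi_l=0$ for $l\notin Z$. Adding these identities over $j\in Z$ gives $d_Z=1$. This proves (7).

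For nonempty $Z$, the induction hypothesis bounds the degree of $h_Z$ by $k-|Z|$. Therefore

$$h_\emptyset=\phi-\sum_{Z\ne\emptyset}d_Zh_Z$$

has degree at most $k$. Since $V_\emptyset=U$, the lemma follows. □

Now let $D\in\mathcal D$ depend analytically on $\xi$ near $0$. The set (2) is a cone. When testing whether it is empty, we may therefore replace one strict inequality $u(w)>0$ by the equation $u(w)=1$. Lemma 3, with $\Phi$ the whole space, shows that

$$\text{the statement “the partition is }P\text{” has degree at most }\max\{K-1,0\}.\tag{8}$$

This already shows that (HLF) has the least possible size.

**Theorem 4.** *Let $1\le m\le n$. If the partition of a model determines, for every $D\in\mathcal D$, whether (LP) has an optimal solution, then $K\ge n+1$.*

**Proof.** Take $f=n$ and

$$A=[\,I_m\ \ 0\,],\qquad b=(\xi_1,\dots,\xi_m)^T,\qquad c=(0,\dots,0,\xi_{m+1},\dots,\xi_n)^T.$$

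An optimal solution exists exactly when $\xi\ge0$, and so for exactly one $\sigma$. By (5), this statement has degree $n$. Its indicator is a sum of indicators of partitions, so (8) gives $n\le K-1$. □

## 4 The $2n-3$ lower bound

Let $2\le m\le n-1$, and fix a model with a read-out. We use the family

$$\begin{array}{lrcll}
\text{minimize}&\sum_{m<j<n}x_j-x_n\\[2pt]
\text{subject to}&x_1+\sum_{m<j<n}s_jx_j&=&b_1,\\[2pt]
&x_i&=&b_i&(1<i<m),\\[2pt]
&x_m+\sum_{m<j<n}t_jx_j&=&b_m,\\[2pt]
&x&\ge&0.
\end{array}\tag{9}$$

Its matrix $A$ contains $I_m$, so the data lie in $\mathcal D$ for all $b,s,t$. The last column is zero and has negative cost. Hence each instance is infeasible or unbounded.

These instances are limits of solvable ones. We first show that this forces the model to keep certain dual rays among its solutions, although they are of no use for the verdict.

**Lemma 5.** *Let $D$ be an instance of (9) with $b_1,\dots,b_{m-1}>0$, $|b_m|<1$ and all $s_j>0$. Fix $i<m$, and obtain $D(\epsilon)$ by replacing the last column of $A$ with $\epsilon(b_ie_i-e_m)$. For $\epsilon>0$, this instance has a unique optimal pair, whose norm is $\Theta(1/\epsilon)$ as $\epsilon\downarrow0$. Moreover, at least one of the following holds.*

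i. *Some solution $w$ of the model at $D$ has $z(w)=A^Te_i$.*

ii. *There is $C>0$ such that, for all small $\epsilon>0$, every solution representing the optimal pair of $D(\epsilon)$ has norm at least $C/\epsilon^2$.*

**Proof.** Take the basis formed by column $n$ and by columns $1,\dots,m$ other than $i$. Its primal solution has

$$x_n=1/\epsilon,\qquad x_m=b_m+1,\qquad x_l=b_l\quad(l<m,\ l\ne i).$$

Its dual solution is $y=-e_i/(\epsilon b_i)$. The nonbasic dual slacks are

$$z_i=\frac1{\epsilon b_i},\qquad z_j=1+\frac{A_{ij}}{\epsilon b_i}\quad(m<j<n).$$

All the displayed numbers are positive. So this pair $(x(\epsilon),z(\epsilon))$ is the unique optimal pair, and its norm is $\Theta(1/\epsilon)$. The vector $\epsilon\,(x(\epsilon),z(\epsilon),1)$ is a polynomial in $\epsilon$, and its $z$-part at $\epsilon=0$ is $A^Te_i/b_i$.

Minimize $\|w\|_\infty$ over the solutions of the model at $D(\epsilon)$ that satisfy

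$$R(D(\epsilon))\,w=\epsilon\,(x(\epsilon),z(\epsilon),1).$$

This is a linear program whose data are analytic at $\epsilon=0$. On some interval $(0,\epsilon_0)$, all minors formed from its data have constant signs. So either it is infeasible throughout the interval, or one basis is optimal throughout. In the first case, ii holds vacuously. In the second, the optimal value $\nu(\epsilon)$ is a quotient of functions analytic at $0$.

If $\nu$ has a pole at $0$, then $\nu(\epsilon)\ge C/\epsilon$ for some $C>0$ and all small $\epsilon$. Dividing by $\epsilon$ gives ii.

Otherwise the minimizers stay bounded and have a limit point $\bar w$ as $\epsilon\downarrow0$. By continuity of $M$ and $R$, the vector $\bar w$ is a solution at $D$ with $z(\bar w)=A^Te_i/b_i$. Then $b_i\bar w$ satisfies i. □

Introduce $m-1$ further parameters $\lambda_1,\dots,\lambda_{m-1}$, and put

$$\xi=(b,s,t,\lambda),\qquad f=m+2(n-m-1)+(m-1)=2n-3.$$

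In (4), choose the exponents of the $s_j$ larger than 4 and all other exponents between 1 and 2. Define

$$\Phi=\Big\{w:\ z(w)=\sum_{i<m}\lambda_iA^Te_i\Big\}.$$

We compute in two ways the degree of the statement

$$(S)\qquad\text{problem (9) is unbounded, and some solution of the model lies in }\Phi.$$

**Lemma 6.** *Suppose that alternative i of Lemma 5 holds for every $D$ and $i$ considered there. Then (S) has degree $2n-3$.*

**Proof.** We show that, on a curve (4) with $\delta$ small, (S) is equivalent to the two conditions

$$\lambda>0,\quad s>0,\quad b_1,\dots,b_{m-1}>0,\tag{10}$$

$$b_m>0\quad\text{or}\quad t_j<0\text{ for some }j.\tag{11}$$

Assume (S). A solution in $\Phi$ has $z_i=\lambda_i$ for $i<m$ and $z_j=\lambda_1s_j$ for $m<j<n$. The read-out is nonnegative and no parameter vanishes on the curve, so $\lambda>0$ and $s>0$. The first $m-1$ rows of $A$ are then nonnegative, and feasibility gives the rest of (10). Feasibility of the last equation gives (11).

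Conversely, assume (10) and (11). If $b_m>0$, then $x=(b,0)$ is feasible. Otherwise choose $j$ with $t_j<0$ and set

$$x_j=b_m/t_j,\qquad x_1=b_1-s_jb_m/t_j,\qquad x_i=b_i\quad(1<i<m),$$

with all other variables zero. By the choice of exponents, $|s_jb_m/t_j|<\delta^3<b_1$, so this point is feasible. Thus (9) is unbounded.

By hypothesis, for each $i<m$ there is a solution $w^i$ with $z(w^i)=A^Te_i$. The vector $\sum_{i<m}\lambda_iw^i$ is a solution and lies in $\Phi$. So (S) holds.

Condition (10) fixes all signs except those of $b_m$ and the $t_j$. Condition (11) excludes exactly one of the remaining $2^{n-m}$ patterns. Hence (S) holds for $2^{n-m}-1$ values of $\sigma$. This number is odd, and (5) applies. □

**Lemma 7.** *If the model has size $K$ and a verdict rule of cost $q$, then (S) has degree at most $K+q$.*

**Proof.** Let $v$ be a node other than the root. The path to $v$ specifies a partition $P$, the outcomes of some sign tests, and the partitions of some further models. Let $U_v$ be the set of $w\in U_P$ that give the specified outcomes in the sign tests. Each test adds one equation or one strict inequality to (2).

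Call $v$ *active* if the further models have the specified partitions, $U_v$ is nonempty, and its closure $\bar U_v$ meets $\Phi$. By Lemma 3 and (8), the statement that $v$ is active has degree at most $K+q$.

Fix a parameter value. If no solution lies in $\Phi$, then no node is active. Suppose instead that some solution lies in $\Phi$. By the discussion after (2), exactly one child of the root is active. An inactive node has no active child. We claim that an active internal node $v$ has one or three active children.

If $v$ branches on a further model, it has exactly one. Suppose that $v$ tests an affine function $g$ of $w$. If the sign of $g$ is constant on $U_v$, there is again exactly one.

Otherwise $g$ takes all three signs on $U_v$, because this set is convex and relatively open. The sets of the three children then have closures

$$\bar U_v\cap\{g\ge0\},\qquad\bar U_v\cap\{g=0\},\qquad\bar U_v\cap\{g\le0\}.$$

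If the nonempty convex set $\bar U_v\cap\Phi$ meets $\{g=0\}$, all three children are active. If it does not, it lies strictly on one side, and exactly one child is active. This proves the claim.

So the number of active leaves is odd when some solution lies in $\Phi$, and is zero otherwise. Every active leaf is reached by some strictly complementary solution. Since (9) is infeasible or unbounded, every active leaf has the correct label. Writing brackets for indicators, we obtain

$$[\,(S)\,]\equiv\sum_{\text{leaves }v\text{ labeled “unbounded”}}[\,v\text{ is active}\,]\pmod 2 .$$

Each term on the right has degree at most $K+q$. □

The three lemmas give the main result.

**Theorem 8.** *Let $2\le m\le n-1$. Consider a model of size $K$ that has a read-out and a verdict rule of cost $q$.*

i. *If the read-out has subquadratic growth, then $K+q\ge2n-3$.*

ii. *If $K+q<2n-3$, then there is a line segment $D(\epsilon)$, $0\le\epsilon\le1$, in $\mathcal D$ with the following property. For $\epsilon>0$ the optimal pair is unique. As $\epsilon\downarrow0$ its norm is $\Theta(1/\epsilon)$, while every solution that represents it has norm $\Omega(1/\epsilon^2)$.*

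**Proof.** Let $K+q<2n-3$. By Lemmas 6 and 7, alternative i of Lemma 5 fails for some $D$ and $i$. Its alternative ii then gives the second assertion. The segment is compact, so (3) cannot hold on it with $p<2$. This gives the first assertion. □

In particular, any verdict rule applied after (HLF) costs at least $n-4$.

For $1\le m\le n-2$, the same theorem holds for rules that tell whether (LD) is unbounded or infeasible. Indeed, the proof used only data of the form $([\,I\ \ G\,],\,b,\,(0,c_N))$. The linear map that sends such data to $([-G^T\ \ I\,],\,c_N,\,(b,0))$ exchanges (LP) with (LD), $x$ with $z$, and $m$ with $n-m$. It suffices to compose the given model and rule with this map.

## 5 Sharpness of the bound and of its assumptions

In this section we give models that nearly attain Theorem 8, and smaller models that violate one of its hypotheses.

**Models of size $2n+2$ and $2n+3$**

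Place (HLF) beside an independent copy of itself in which $c=0$. In the second copy, a strictly complementary solution has $\tau>0$ exactly when (LP) is feasible. So $K=2n+2$ and $q=0$. Condition (3) holds with $p=1$, since the second block may be set to zero. This is the usual remedy, and Theorem 8 shows that it is within five of optimal.

One more pair settles the status of both problems. Take as the second block

$$Ax'=b\tau_P,\quad c\tau_D-A^Ty'\ge0,\quad b^Ty'\ge0,\quad-c^Tx'\ge0,\quad x',\tau_P,\tau_D\ge0.$$

This system is skew-symmetric, with $b^Ty'$ paired to $\tau_P$ and $-c^Tx'$ paired to $\tau_D$. Consider a strictly complementary solution. If the first block has $\tau>0$, both problems are feasible. Otherwise at least one is infeasible, and there are three cases.

- If $\tau_P>0$, then (LP) is feasible.
- If $\tau_P=0$ and $\tau_D>0$, then (LD) is feasible, so (LP) is infeasible.
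- If $\tau_P=\tau_D=0$, then $A^Ty'\le0$ and $b^Ty'>0$, so (LP) is infeasible.

In the same way, when $\tau=0$, problem (LD) is feasible exactly when $\tau_D>0$.

**Hiding a Big-M in free variables**

Let $g$ and $\Delta$ be functions of the data, and interpret $g/\Delta$ as zero where $\Delta=0$. Introduce free variables $\alpha$ and $\beta$ whose rows are

$$\Delta^3\beta-\Delta w_j=0,\qquad-\Delta^3\alpha-g\Delta w_i=0.\tag{12}$$

Add $g\Delta\beta$ to row $i$ and $\Delta\alpha$ to row $j$. The enlarged system is skew-symmetric. Eliminating $\alpha$ and $\beta$ adds $g/\Delta$ to $M_{ij}$ and subtracts it from $M_{ji}$. This is also true where $\Delta=0$.

Now add to (LP) the constraint $e^Tx+x_{n+1}=\Lambda$, with $x_{n+1}\ge0$ and

$$\Lambda=n+1+\sum_B\frac{\|\operatorname{adj}(B)\,b\|^2}{(\det B)^2}.$$

The sum runs over all $m\times m$ submatrices of $A$. Every basic solution of (LP) has $e^Tx\le n+\|x\|^2<\Lambda$. Hence the new problem has an optimal solution exactly when (LP) is feasible. A unique optimal pair of (LP) remains optimal, with multiplier zero on the new constraint.

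Form (HLF) for the new problem, and realize each quotient in $\Lambda$ by (12). The result has polynomial coefficients, size $n+2$, and a verdict rule of cost zero. Its read-out is nonnegative and represents every unique optimal pair. So condition (3) cannot be omitted from Theorem 8.

**Continuous coefficients**

For each $m\times m$ submatrix $B$, put

$$\Delta_B=\det B,\qquad\Delta'_B=\|\min\{0,\ \det B\cdot\operatorname{adj}(B)\,b\}\|,$$

where the minimum is componentwise. With the above convention on quotients,

$$N=\sum_B\left(\Delta_B/\Delta_B-\Delta'_B/\Delta'_B\right)$$

is the number of feasible bases of (LP).

Place beside (HLF) the block $Nw_0=0$, $-Nv\ge0$, $w_0\ge0$, with $v$ free, and realize $N$ by (12). A strictly complementary solution has $w_0>0$ exactly when (LP) is infeasible. This system has continuous coefficients and $n+2$ pairs, and it satisfies (3) with $p=1$. So analyticity cannot be replaced by continuity, since the coefficients could then decide feasibility themselves.

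**When (HLF) is enough**

Suppose that (LP) is infeasible or unbounded, so that a strictly complementary solution of (HLF) has $\tau=0$. If $x>0$, then adding a large multiple of $x$ to any solution of the equations of (LP) gives a feasible point. If $x=0$, then $b^Ty=\kappa>0$ proves infeasibility. Only the case in which both $x$ and $z$ are nonzero remains.

For $m=1$, this case forces the nonzero entries of $A$ to have a common sign. Then (LP) is feasible exactly when $b\,(Ae)\ge0$, so one sign test suffices. For $m=n$, problem (LP) is never unbounded. Thus, for $n\ge6$, the range of $m$ in Theorem 8 cannot be enlarged.

The remaining case does not occur at all if every $m\times m$ minor of $A$ is nonzero. It would require disjoint supports of sizes at least $m+1$ and $n-m+1$. Any proof of Theorem 8 must therefore use matrices with vanishing minors, as (9) does.

**Remaining questions**

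Under the hypotheses of Theorem 8 i, the least value of $K+q$ lies between $2n-3$ and $2n+2$, and we have not determined it exactly. We also do not know whether the bound survives when (3) is allowed any finite exponent $p$. Finally, the theorem does not cover methods that choose their first model by a presolve, or that read the status from the behavior of their iterates, as in [2].

## References

[1] C. Andradas, L. Bröcker, and J. M. Ruiz, *Constructible Sets in Real Geometry* (Springer, Berlin, 1996).

[2] D. Applegate, M. Díaz, H. Lu, and M. Lubin, Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming, arXiv:2102.04592 (2021).

[3] G. Banjac, Homogeneous self-dual embedding via perspective functions, arXiv:2607.22278 (2026).

[4] G. B. Dantzig, A. Orden, and P. Wolfe, The generalized simplex method for minimizing a linear form under linear inequality restraints, Pacific Journal of Mathematics 5(1955)183.

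[5] A. J. Goldman and A. W. Tucker, Theory of linear programming, in: *Linear Inequalities and Related Systems*, ed. H. W. Kuhn and A. W. Tucker (Princeton University Press, Princeton, NJ, 1956) p. 53.

[6] H. Lu and B. Tang, H-PDLP: GPU-accelerated linear programming via generalized PDHG and homogeneous self-dual embedding, arXiv:2610.17695 (2026).

[7] J. L. Montaña, L. M. Pardo, and T. Recio, A note on Rabin's width of a complete proof, Computational Complexity 4(1994)12.

[8] B. O'Donoghue, E. Chu, N. Parikh, and S. Boyd, Conic optimization via operator splitting and homogeneous self-dual embedding, Journal of Optimization Theory and Applications 169(2016)1042.

[9] M. O. Rabin, Proving simultaneous positivity of linear forms, Journal of Computer and System Sciences 6(1972)639.

[10] R. L. Rivest and J. Vuillemin, On recognizing graph properties from adjacency matrices, Theoretical Computer Science 3(1976)371.

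[11] A. W. Tucker, Dual systems of homogeneous linear relations, in: *Linear Inequalities and Related Systems*, ed. H. W. Kuhn and A. W. Tucker (Princeton University Press, Princeton, NJ, 1956) p. 3.

[12] X. Xu, P.-F. Hung, and Y. Ye, A simplified homogeneous and self-dual linear programming algorithm and its implementation, Annals of Operations Research 62(1996)151.

[13] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, Journal of Computer and System Sciences 43(1991)441.

[14] Y. Ye, *Interior Point Algorithms: Theory and Analysis* (Wiley, New York, 1997).

[15] Y. Ye, M. J. Todd, and S. Mizuno, An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm, Mathematics of Operations Research 19(1994)53.
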